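\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{{\mathcal N}}
\newcommand{\FC}{\mathbb{F}[{\mathcal C}]}

\title{Fair Classifiers in the Presence of Noisy Constraints:\\ an Impossibility Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When features are linked by constraints, a classifier can discriminate without reading any protected feature. To detect this, Cooper and Bousdira require that each decision has some prime-implicant explanation free of protected features (existential fairness), or has only such explanations (universal fairness). We ask which classifiers can meet these requirements.

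We show that a little noise makes both notions degenerate. Take any dataset, perturb each unprotected entry with a small fixed probability, and let the constraints be those which hold in the data. With high probability, for a number of rows ranging from linear to stretched-exponential in the number of features, a classifier is existentially fair as soon as each class contains one member of each protected group. It is universally fair if and only if each class is a conjunction of unprotected literals. With two classes, this leaves only constants and classifiers which copy or negate one feature. The same impossibility holds when all combinations of unprotected features are feasible and the protected feature is a noisy function of them.

For arbitrary constraints, we show that irrelevant features suffice to make any classifier which ignores protected features existentially fair, while changing an arbitrarily small fraction of its decisions. In contrast, deciding whether some universally fair classifier fits 18 labelled examples is NEXP-complete.
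\end{abstract}

\section{Introduction}

Formal explanations offer an attractive way of judging decisions taken about people: we compute the reasons for a decision and check whether they mention a protected feature. When features are independent, this approach is well understood \cite{DH20,ICSHM20}. Real features are not independent, and unprotected features can act as proxies for protected ones. Explanations have therefore been adapted to constraints, which may be supplied by an expert \cite{GR22}, extracted from data \cite{Yu23}, or given by the dataset itself \cite{CA23}. Sonna and Grastien \cite{SG25} use such explanations to identify proxy discrimination.

Cooper and Bousdira \cite{CB26} define two notions of fairness under constraints. A classifier is \emph{existentially fair} if each decision has a prime-implicant explanation without protected features, and \emph{universally fair} if no prime-implicant explanation contains a protected feature. They show that both are strictly stronger than Fairness Through Unawareness (FTU), and that both can be tested within the polynomial hierarchy. They ask which of the two should be imposed, and observe that strong constraints may leave no non-trivial universally fair classifier. As next steps, they propose obtaining the constraints from data and seeking fairness guarantees during training.

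These questions all depend on knowing \emph{which classifiers are fair}. Our main contribution is to determine this for universal fairness, and to show how little existential fairness excludes, when the constraints come from noisy data. As in smoothed analysis \cite{ST04}, the data are arbitrary before noise is added, so the features may be correlated in any way. The next two examples are consequences of Theorem~\ref{thm:data}. In both, the feasible instances are the rows of a large table of job applicants, whose unprotected entries are each recorded wrongly with a small probability.

\begin{example}\label{ex:token}
A company hires every man except one, and rejects every woman except one. This classifier is existentially fair, whichever two exceptions are chosen.
\end{example}

\begin{example}\label{ex:tests}
Another company hires the applicants who pass at least two of three tests. Every one of its decisions has a prime-implicant explanation containing gender. This is so even if gender is statistically independent of all other features. To become universally fair, the company would have to hire everybody, hire nobody, or base all decisions on one and the same boolean feature.
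\end{example}

Known impossibility results on fairness concern conflicts between statistical criteria \cite{Ch17,KMR17} or between axioms for proxy use \cite{Datta17}. Ours concerns a single criterion, and its form is that of Arrow's theorem \cite{Arrow}: the only non-constant two-class solutions are dictatorships. We also obtain two results which involve no randomness. The first shows that existential fairness is open to \emph{fairwashing}. This was known for surrogate models and gradient-based explanations \cite{Aiv19,And20}, whereas the explanations considered here are exact on every feasible instance. The second shows that constructing a universally fair classifier is NEXP-complete, although testing one is in $\Pi_3^{\mathrm P}$ \cite{CB26}.

Section~\ref{sec:prelim} gives definitions and two basic facts. Section~\ref{sec:data} treats constraints learnt from data, and Section~\ref{sec:proxy} treats a noisy proxy defined on the whole space of unprotected features. We study the effect of irrelevant features in Section~\ref{sec:pad} and the complexity of training in Section~\ref{sec:nexp}. Section~\ref{sec:disc} discusses the scope of the results, before we conclude in Section~\ref{sec:conc}.

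\section{Preliminaries}\label{sec:prelim}

We use the framework of \cite{CB26}. Each feature has a finite domain of size at least two and belongs either to the set ${\mathcal P}$ of protected features or to the set $\N$ of unprotected features. We put $n=|\N|$. An instance $x$ is identified with its set of literals $(i,x_i)$, and $x_\N$ is its unprotected part. We write $X=\FC$ for the set of instances satisfying the constraints ${\mathcal C}$. A classifier is a function $\kappa:X\to{\mathcal K}$, where $|{\mathcal K}|\ge2$. Its \emph{classes} are the non-empty sets $\kappa^{-1}(c)$. It satisfies \emph{constrained FTU} if $\kappa(x)=\kappa(y)$ whenever $x,y\in X$ and $x_\N=y_\N$.

\begin{definition}[\cite{CA23,CB26}]
The \emph{coverage} of a set of literals $E$ is $\{y\in X:E\subseteq y\}$. A \emph{weak AXp} of the decision at $x$ is a set $E\subseteq x$ whose coverage lies in the class of $x$. An \emph{AXp} is a subset-minimal weak AXp. A \emph{PI-explanation} is an AXp whose coverage is not properly contained in that of another AXp (equivalently, of a weak AXp) of the decision. It is \emph{fair} if it has no protected literal.

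A decision is \emph{existentially fair} if one of its PI-explanations is fair, and \emph{universally fair} if all of them are. A classifier has either property if all its decisions do.
\end{definition}

\begin{proposition}\label{prop:extend}
For each weak AXp $E$ of a decision, there is a PI-explanation of this decision whose coverage contains that of $E$. If $E$ has inclusion-maximal coverage among the weak AXps, then some subset of $E$ is a PI-explanation.
\end{proposition}

\begin{proof}
Deleting literals cannot reduce coverage. Hence, if $E$ has maximal coverage, any AXp contained in $E$ has the same coverage and is a PI-explanation. In general, first replace $E$ by a weak AXp whose coverage is maximal and contains that of $E$.
\end{proof}

A \emph{term} is a partial assignment to \emph{unprotected} features. For a term $J$, a set $Y\subseteq X$ and a non-empty set $T\subseteq X$, let
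\[
Y[J]=\{y\in Y: J\subseteq y\},\qquad \tau(T)=\bigcap_{t\in T}t_\N .
\]
Thus $\tau(T)$ is the longest term shared by the members of $T$. A \emph{dictatorship} is a classifier with two classes, given by the two values of one boolean unprotected feature.

Except in Section~\ref{sec:pad}, there is a single protected feature $p$, which is boolean. It divides $X$ into the \emph{groups} $X_0$ and $X_1$. A non-empty set $T\subseteq X_b$ is \emph{closed} if $X_b[\tau(T)]=T$. This condition does not involve the other group. All our restrictions on universally fair classifiers come from the following fact.

\begin{proposition}\label{prop:hull}
Let $A$ be the class of $x$, and let $T$ be a closed set with $x\in T\subseteq A$. If the decision at $x$ is universally fair, then $X[\tau(T)]\subseteq A$.
\end{proposition}

\begin{proof}
If $T\subseteq X_b$, then $\tau(T)\cup\{(p,b)\}$ is a weak AXp with coverage $T$. By Proposition~\ref{prop:extend}, some PI-explanation $E$ covers $T$. Since $E$ is fair, $E\subseteq\tau(T)$. Hence $X[\tau(T)]\subseteq X[E]\subseteq A$.
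\end{proof}

We write \emph{whp} for `with probability tending to 1 as $n\to\infty$', and assume that $n$ is large whenever we use this expression. We use the Chernoff bound in the following form: a sum of independent 0/1 variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$, and the same bound holds for being at least $2\mu$.

\section{Fair Classifiers when Constraints are Learnt from Data}\label{sec:data}

\subsection{Noisy datasets}

\begin{definition}
Let $0<\delta\le1/2$. A \emph{$\delta$-noisy dataset} is a random table of $m$ instances, called rows, such that
\begin{itemize}
\item the values of $p$ are fixed, and each group has at least $\delta m$ rows;
\item the $mn$ unprotected entries are independent, and each entry takes each value in its domain with probability at least $\delta$.
\end{itemize}
\end{definition}

Different entries may have different distributions. For example, take any table with sufficiently large groups and domains of size at most $d$, and replace each unprotected entry by a uniformly random value with probability $d\delta$. The result is $\delta$-noisy, whatever correlations were present in the original table.

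In this section $X$ is the set of rows. The PI-explanations are then the minimal dataset-based coverage explanations of Cooper and Amgoud \cite{CA23}. We will see in Section~\ref{sec:disc} that the same $X$ is obtained by extracting from the data all valid rules of length $O(\log m)$.

\begin{theorem}\label{thm:data}
For all $\delta,\varepsilon>0$ and $K\ge2$ there is $\lambda>0$ with the following property. If $X$ is a $\delta$-noisy dataset with $n\le m\le\exp(n^\lambda)$, then whp the following hold simultaneously for all classifiers $\kappa$ on $X$ with at most $K$ classes.
\begin{enumerate}
\item[(a)] If each class meets both groups, then $\kappa$ is existentially fair.
\item[(b)] $\kappa$ is universally fair if and only if each class is of the form $X[J]$ for a term $J$. The sizes of these terms are then bounded by a function of $\delta$ and $K$.
\item[(c)] Suppose that $\kappa$ is not constant, and that $|A\cap X_b|\ge\varepsilon m$ and $\tau(A\cap X_b)=\emptyset$ for each class $A$ and each $b$. Then every decision has both a fair and an unfair PI-explanation.
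\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dict}
Under the same hypotheses, whp the universally fair classifiers with at most two classes are exactly the constants and the dictatorships. If no unprotected feature is boolean, only the constants remain.
\end{corollary}

The difficulty is that $\kappa$ is chosen after seeing the data, and that (b) allows no exceptional row. Our plan is to find, inside any large subset of one group, many closed sets whose terms overlap very little. A row of the other group is then extremely likely to contain one of these terms, in which case Proposition~\ref{prop:hull} fixes its class. This will show that each group has fewer exceptional rows than the other, unless there are none.

In the proofs, sets of rows are treated as sets of row indices. Constants may depend on fixed parameters such as $\delta$, but not on $n$ or $m$. We always assume $n\le m\le\exp(n^{1/4})$.

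\subsection{Short terms and closed sets}

Let $j_0=\lfloor \ln m/(2\ln(1/\delta))\rfloor$ and $\rho=1-\delta/2$.

\begin{proposition}\label{prop:short}
Whp, for each $b$ and each term $J$ with $|J|\le j_0$,
\begin{equation}\label{eq:even}
\tfrac12\,\delta^{|J|+1}m\ \le\ |X_b[J]|\ \le\ 2(1-\delta)^{|J|}m .
\end{equation}
Moreover, whp $X[\tau(\{x,y\})]=\{x,y\}$ for any two rows $x,y$. In particular, the rows have distinct unprotected parts.
\end{proposition}

\begin{proof}
The mean of $|X_b[J]|$ is at least $\delta^{|J|+1}m\ge\delta\sqrt m$ and at most $(1-\delta)^{|J|}m$. So (\ref{eq:even}) fails with probability at most $2e^{-\delta\sqrt m/8}$. There are at most $n/\delta$ unprotected literals, and hence only $\exp(O(\ln^2m))$ terms to consider.

Now consider three rows $x,y,z$. On each unprotected feature, with probability at least $\delta^3$, the rows $x,y$ agree and $z$ differs from them. The second claim therefore fails with probability at most $m^3(1-\delta^3)^n=o(1)$.
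\end{proof}

For $0<\alpha\le1$, let $h(\alpha)$ be the least integer $h$ such that $2((1-\delta)/\rho)^h<\alpha$. The upper bound in (\ref{eq:even}) gives
\begin{align}
|J|\le j_0\ \text{ and }\ |X_b[J]|\ge\alpha\rho^{|J|}m\quad&\Longrightarrow\quad |J|<h(\alpha),\label{eq:h1}\\
A\subseteq X_b\ \text{ and }\ |A|\ge\alpha m\quad&\Longrightarrow\quad|\tau(A)|<h(\alpha).\label{eq:h2}
\end{align}
To obtain (\ref{eq:h2}), note that a subterm of $\tau(A)$ of size $h(\alpha)$ would contradict (\ref{eq:h1}).

We construct closed sets by adding rows until their common term becomes short. For a constant $C_0$ to be chosen, put
\[
k_0=\Big\lfloor\frac{\ln n}{2\ln(1/\delta)}\Big\rfloor,\qquad
k_1=\Big\lceil\frac{\ln n}{\delta}\Big\rceil,\qquad
L=\lceil C_0\ln m\rceil .
\]
Given a non-empty set $U\subseteq X_b$ and a sequence $t\in X_b^{k_1}$, let $T_k=U\cup\{t_1,\dots,t_k\}$. Consider the least $k$ such that $|\tau(T_k)|\le L$. We call $t$ \emph{good for $U$} if this $k$ exists, $k>k_0$ and $T_k$ is closed. We then write $T(U,t)=T_k$.

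\begin{proposition}\label{prop:good}
For each integer $h\ge1$ and each $\beta\in(0,1]$, there is $C_0$ such that whp the following holds. For all $b$ and all $U,Y\subseteq X_b$ with $1\le|U|\le h$ and $|Y|\ge\beta m$, at least half of the sequences in $Y^{k_1}$ are good for $U$.
\end{proposition}

\begin{proof}
Call $t$ \emph{proper} if its entries are distinct and lie outside $U$. Fix $U$ and a proper $t$. Reveal the rows of $U$, and then $t_1,t_2,\dots$ until the common term has size at most $L$. If $t$ is not good, one of four events occurs.
\begin{enumerate}
\item $|\tau(T_{k_0})|\le L$. The mean of this size is at least $n\delta^{h+k_0}\ge\delta^h\sqrt n\ge8L$. So the probability is at most $e^{-L}$.
\item $|\tau(T_{k_1})|>L$. This size is a sum of independent 0/1 variables with mean at most $n(1-\delta)^{k_1}\le1$. So the probability is at most $1/L!\le e^{-L}$.
\item For some $k$, $|\tau(T_{k-1})|>L$ and $|\tau(T_k)|<\delta L/2$. Each literal survives a new row with probability at least $\delta$. So the probability is at most $k_1e^{-\delta L/8}$.
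\item We stop with $|\tau(T_k)|\ge\delta L/2$, and a row of $X_b\setminus T_k$ contains $\tau(T_k)$. These rows have not been revealed. So the probability is at most $m(1-\delta)^{\delta L/2}$.
\end{enumerate}
The total probability is at most $m^{2-C_0\delta^2/8}$.

By Markov's inequality, the probability that more than $(\beta m)^{k_1}/4$ proper sequences are not good for $U$ is at most $4\beta^{-k_1}m^{2-C_0\delta^2/8}$. We have $\beta^{-k_1}\le m^{O(1)}$, with an exponent independent of $C_0$. We can thus choose $C_0$ so that this probability is at most $m^{-h-1}$, and take a union bound over the at most $m^h$ sets $U$. Finally, the fraction of sequences in $Y^{k_1}$ which are not proper is at most $k_1(k_1+h)/(\beta m)<1/4$.
\end{proof}

\subsection{Capturing rows of the other group}

The next proposition says that a random row almost surely contains a member of any well-spread family of terms. It combines a comparison argument in the style of McDiarmid \cite{McD80} with a calculation familiar from work on sunflowers \cite{Ross14,ALWZ21}.

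We need Janson's inequality \cite{Jan90}. Let $(\sigma_s)_{s\in I}$ be a finite family of non-empty sets, possibly with repetitions, and let $R$ contain each element independently with probability $\delta$. Then $R$ contains none of the $\sigma_s$ with probability at most $\exp(-\mu^2/(2\Delta))$, where
\[
\mu=\sum_{s}\delta^{|\sigma_s|},\qquad
\Delta=\sum_{(s,s'):\ \sigma_s\cap\sigma_{s'}\neq\emptyset}\delta^{|\sigma_s\cup\sigma_{s'}|},
\]
and the second sum includes the pairs with $s=s'$.

\begin{proposition}\label{prop:spread}
Let $(\sigma_s)_{s\in I}$ be a fixed non-empty family of terms, all of the same size $\ell\le L$. Suppose that each non-empty term $J$ is contained in at most $q^{|J|}|I|$ of them, where $0<Lq\le\delta$. Then a given row $z$ of a $\delta$-noisy dataset contains none of them with probability at most $\exp(-\delta/(4Lq))$.
\end{proposition}

\begin{proof}
We may assume $\ell\ge1$. One feature at a time, replace the literal of $z$ by a random set containing each literal on that feature independently with probability $\delta$. This does not increase the probability of containing some $\sigma_s$. To see this, condition on the other features. A term has at most one literal per feature. So either some $\sigma_s$ is already contained, or we need at least one literal from a certain set $V$ of literals on the current feature. This has probability at least $\delta|V|$ before the replacement and at most $\delta|V|$ after it.

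After all replacements, Janson's inequality applies with $\mu=|I|\delta^\ell$. Grouping the pairs $(s,s')$ by $s$ and by their intersection gives
\[
\Delta\ \le\ \mu^2\sum_{j\ge1}\binom{\ell}{j}\Big(\frac q\delta\Big)^j\ \le\ \mu^2\big(e^{Lq/\delta}-1\big)\ \le\ \frac{2Lq}{\delta}\,\mu^2 .\qedhere
\]
\end{proof}

\begin{definition}
Let $x\in A\subseteq X_b$. A row $z$ is \emph{captured} by $(A,x)$ if $\tau(T)\subseteq z$ for some closed set $T$ with $x\in T\subseteq A$. We write $M(A,x)$ for the set of rows in $X_{1-b}[\tau(A)]$ which are not captured, and we put $e(A)=|X_b[\tau(A)]\setminus A|$.
\end{definition}

\begin{proposition}\label{prop:capture}
For all $\alpha,\eta\in(0,1]$ there is $\lambda>0$ such that, if $m\le\exp(n^\lambda)$, then whp
\[
|M(A,x)|\le\eta\, e(A)
\]
for all $b$, all $A\subseteq X_b$ with $|A|\ge\alpha m$, and all $x\in A$.
\end{proposition}

\begin{proof}
Let $h=h(\alpha)$, and choose $C_0$ by Proposition~\ref{prop:good} with $\beta=\alpha\rho^h$. Fix $b$ and reveal the rows of $X_b$. We may assume that (\ref{eq:even}) and the conclusion of Proposition~\ref{prop:good} hold for this group. These events do not involve $X_{1-b}$, whose rows remain independent. Fix $A$ and $x$.

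\emph{Step 1: a subset of $A$ in which no further term is frequent.}
We use a standard maximality argument (see e.g.\ \cite{GLMWZ16,ALWZ21}). Among the terms $H$ with $|H|\le j_0$ and $|A[H]|\ge\rho^{|H|}|A|$, which include the empty term, choose one that is inclusion-maximal. By (\ref{eq:h1}), $|H|<h$. Thus $Y=A[H]$ has at least $\beta m$ rows.

Let $J$ be a non-empty term disjoint from $H$. If $J$ contradicts $H$, then $Y[J]$ is empty. Otherwise, add $\min(|J|,j_0-h)$ literals of $J$ to $H$. The maximality of $H$ gives
\[
|Y[J]|\le\rho^{\min(|J|,\,j_0-h)}|Y| .
\]
There is a constant $\theta\in(0,1]$ with $j_0-h\ge\theta L$. Hence $|Y[J]|\le\rho^{\theta|J|}|Y|$ whenever $J$ is disjoint from $H$ and $|J|\le L$.

\emph{Step 2: a well-spread family of terms.}
Let $U$ consist of $x$ and, for each literal of $H\setminus\tau(A)$, one row of $A$ not containing this literal. Then $|U|\le h$. For each $t\in Y^{k_1}$ which is good for $U$, the set $T(U,t)$ is closed, contains $x$ and lies in $A$. Put
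\[
\sigma_t=\tau(T(U,t))\setminus\tau(A).
\]
This term has size at most $L$, and it is disjoint from $H$ by the choice of $U$.

If $J\subseteq\sigma_t$, then $t_1,\dots,t_{k_0}\in Y[J]$. By Step 1, the number of good $t$ with $J\subseteq\sigma_t$ is therefore at most
\[
\rho^{\theta k_0|J|}\,|Y|^{k_1}\ \le\ n^{-\gamma|J|}\,|Y|^{k_1}
\]
for a constant $\gamma\in(0,1]$. Keep only the good sequences for which $|\sigma_t|$ takes its most frequent value. There are at least $|Y|^{k_1}/(2L+2)$ of them. Set $q=4Ln^{-\gamma}$ and $\lambda=\gamma/4$. Then $L=O(n^\lambda)$ and $Lq=O(n^{-2\lambda})$, so the retained terms satisfy the hypotheses of Proposition~\ref{prop:spread}.

A row containing both $\tau(A)$ and some $\sigma_t$ is captured. Hence the rows of $X_{1-b}$ belong to $M(A,x)$ independently, each with probability at most
\[
\varphi=\exp(-\Omega(n^{2\lambda}))\le m^{-\Omega(n^\lambda)} .
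\]
The implied constants do not depend on $A$ or $x$.

\emph{Step 3: all sets $A$ at once.}
Suppose that the conclusion fails, and let $u=|M(A,x)|$. Then $u\ge1$ and $e(A)<u/\eta$. The set $A$ is determined by $\tau(A)$, which has fewer than $h$ literals by (\ref{eq:h2}), and by the $e(A)$ rows of $X_b[\tau(A)]$ that it omits. Counting also the choices of $x$ and of the $u$ rows, the probability of failure is at most
\[
\sum_{u\ge1} m\,(1+n/\delta)^h\,(m+1)^{u/\eta}\,(m\varphi)^u=o(1).\qedhere
\]
\end{proof}

\subsection{Characterising the fair classifiers}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
We assume the conclusions of Proposition~\ref{prop:short}. We will apply Proposition~\ref{prop:capture} to finitely many pairs $(\alpha,\eta)$, which depend only on $\delta$, $\varepsilon$ and $K$, and we take the least of the resulting values of $\lambda$. For a class $A$, write $A_b=A\cap X_b$.

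(a) Given $x$, choose $y$ in the same class and in the other group. By Proposition~\ref{prop:short}, $\tau(\{x,y\})$ is a weak AXp. By Proposition~\ref{prop:extend}, some PI-explanation covers both $x$ and $y$. It cannot contain a literal on $p$.

(b) Fix $\beta\in(0,1]$ and let $h=h(\beta/2)$. We first prove the following claim:
\begin{quote}
if $\kappa$ is universally fair, then each class $A$ with $|A|\ge\beta m$ equals $X[J]$ for a term $J$ with $|J|<h$.
\end{quote}
Take $\eta=\delta^{h+1}/4$ and $\alpha=\min(\beta/2,\eta)$. By Proposition~\ref{prop:hull}, rows captured by $(A_b,x)$ belong to $A$. So Proposition~\ref{prop:capture} gives
\begin{equation}\label{eq:contract}
\big|X_{1-b}[\tau(A_b)]\setminus A\big|\ \le\ \eta\,\big|X_b[\tau(A_b)]\setminus A\big|
\qquad\text{whenever }|A_b|\ge\alpha m .
\end{equation}
By symmetry, suppose that $|A_1|\ge\beta m/2$, and put $J=\tau(A_1)$. By (\ref{eq:h2}), $|J|<h$. Consider any term $J'\supseteq J$ of size at most $h$. By (\ref{eq:even}), $X_0[J']$ has at least $2\eta m$ rows. By (\ref{eq:contract}), at most $\eta m$ of them lie outside $A$. Thus $|A_0[J']|\ge\eta m$.

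This has two consequences. Firstly, $|A_0|\ge\alpha m$. Secondly, $\tau(A_0)\subseteq J$, because each unprotected literal outside $J$ is contradicted by some such $J'$. In particular $|\tau(A_0)|<h$, so we can repeat the argument with the groups exchanged. This gives $J\subseteq\tau(A_0)$. Hence $\tau(A_0)=\tau(A_1)=J$, and (\ref{eq:contract}) becomes
\[
e(A_0)\le\eta\,e(A_1),\qquad e(A_1)\le\eta\,e(A_0).
\]
Since $\eta<1$, both numbers are zero. So $A=X[J]$, which proves the claim.

Now define $\beta_1=1/K$ and, for $i\le K$,
\[
h_i=h(\beta_i/2),\qquad \beta_{i+1}=\delta^{h_1+\dots+h_i+1}/(2K).
\]
Suppose either that $\kappa$ is universally fair, or that each class has the form $X[J]$. In both cases, a class with at least $\beta_im$ rows equals $X[J]$ with $|J|<h_i$. This follows from the claim in the first case and from (\ref{eq:h2}) in the second.

The largest class has at least $\beta_1m$ rows. Suppose that we have found classes $X[J_1],\dots,X[J_i]$ with $|J_r|<h_r$ for each $r\le i$, and that a row $y$ lies in none of them. Restrict $y$ to the features occurring in $J_1,\dots,J_i$. By (\ref{eq:even}), the resulting term covers at least $K\beta_{i+1}m$ rows, and none of these rows lies in the classes already found. Hence a further class has at least $\beta_{i+1}m$ rows. By induction, every class is $X[J]$ for a term $J$ of bounded size.

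This proves the `only if' direction and the bound on the size. For the converse, (\ref{eq:even}) now shows that each class $X[J]$ meets both groups. For a decision in this class, $J$ is a weak AXp covering the whole class. Every PI-explanation must then cover the whole class, and so cannot contain a literal on $p$.

(c) A fair PI-explanation exists by (a). Apply Proposition~\ref{prop:capture} with $\alpha=\varepsilon$ and $\eta=\varepsilon/2$, and let $x\in A_b$. Since $\tau(A_b)=\emptyset$, all but at most $\varepsilon m/2$ rows of $X_{1-b}$ are captured by $(A_b,x)$. Another class has at least $\varepsilon m$ rows in $X_{1-b}$, so some captured row lies outside $A$. By Proposition~\ref{prop:hull}, the decision at $x$ is not universally fair.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dict}]
Constants and dictatorships satisfy (b). Conversely, suppose that the classes are $X[J]$ and $X[J']$, where $J,J'$ are non-empty and of bounded size. By (\ref{eq:even}), every assignment to the features of $J$ and $J'$ occurs in some row. Hence each such assignment contains exactly one of the two terms. A non-empty term is contained in at most half of the assignments, with equality only if it is a single literal on a boolean feature. So $J$ and $J'$ are the two literals on one boolean feature.
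\end{proof}

The explanation found in (a) covers members of both groups. The classifier of Example~\ref{ex:token} therefore also passes the test for proxy discrimination in \cite[Definition 8]{SG25}.

\section{Fair Classifiers in the Presence of a Noisy Proxy}\label{sec:proxy}

A dataset occupies a tiny part of feature space, and one might suspect that this is the cause of Theorem~\ref{thm:data}. We now consider the opposite situation. The unprotected features are boolean, all their combinations are feasible, and the only constraint is $p\equiv g(x_\N)$ for a function $g$. We identify $X$ with $\{0,1\}^n$. We write $z^I$ for $z$ with the features in $I$ flipped, and abbreviate $z^{\{i,j\}}$ to $z^{ij}$.

Without noise, universal fairness can be very permissive.

\begin{example}\label{ex:maj}
Let $n=2r-1$, and let $g(x)=1$ iff $x$ has at least $r$ ones. Put $s(x)=x_2+\dots+x_n$. Given any $\kappa:X\to\{0,1\}$, let $\kappa'(x)=s(x)\bmod 2$ if $|s(x)-(r-1)|\le2$, and $\kappa'(x)=\kappa(x)$ otherwise. This changes a fraction $O(n^{-1/2})$ of the decisions, and $\kappa'$ is universally fair.

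Indeed, suppose that $J\cup\{(p,1)\}$ is a PI-explanation. By minimality, $J$ covers members of both groups. So it covers some $y$ with $r$ ones and some $y^j$ with $r-1$ ones. If $J$ leaves free a feature $i$ with $y_i=0$, the explanation covers $y,y^i,y^{ij}$. These are not all in one class, since $i\ne1$ or $j\neq1$. Otherwise it covers only $y$, whereas $\{y,y^1\}$ is the coverage of a weak AXp. The literal $(p,0)$ is excluded symmetrically.

Taking $\kappa=g$, we obtain a universally fair classifier which outputs the protected feature on almost all instances.
\end{example}

Flipping each value of $g$ with a small fixed probability changes this completely, whatever the original function was.

\begin{theorem}\label{thm:proxy}
Fix $\delta>0$. Suppose that the values $g(z)$ are independent, with $\Pr[g(z)=1]\in[\delta,1-\delta]$ for each $z$. With probability $1-\exp(-\Omega(n^{4/3}))$, the universally fair classifiers with at most two classes are exactly the constants and the dictatorships.
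\end{theorem}

\begin{proof}
With the stated probability, $g$ has the following two properties.
\begin{enumerate}
\item[(i)] Let $z\in X$, $b\in\{0,1\}$ and $S\subseteq\N$ with $|S|\ge n^{2/3}$. At least a fraction $\delta^{11}/2$ of the quadruples $(i,j,k,l)$ of distinct elements of $S$ satisfy $g(z^{ij})=g(z^{kl})=b$ and $g(z^I)=1-b$ for the nine other sets $I\subseteq\{i,j,k,l\}$ with $|I|\ge2$.
\item[(ii)] Let $z\in X$ and $i\neq j$. For at least a fraction $\delta^4/2$ of the pairs $\{k,l\}$ disjoint from $\{i,j\}$, the point $w=z^{kl}$ satisfies $g(w)=g(w^{ij})=1$ and $g(w^i)=g(w^j)=0$.
\end{enumerate}
In (i), the expected fraction is at least $\delta^{11}$. For $d=2,3,4$, there are at most $|S|^d$ values $g(z^I)$ with $I\subseteq S$ and $|I|=d$, and each affects the fraction by $O(|S|^{-d})$. The sum $v$ of the squares of these effects is $O(|S|^{-2})$. By the bounded differences inequality \cite{McD89}, falling below the mean by $a$ has probability at most $e^{-2a^2/v}$. Here this is $\exp(-\Omega(n^{4/3}))$, which allows a union bound over the at most $2\cdot4^n$ choices of $(z,b,S)$. In (ii), different pairs involve disjoint sets of points, so the Chernoff bound gives failure probability $\exp(-\Omega(n^2))$ for each $(z,i,j)$.

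By (ii), both classes of a dictatorship meet both groups. As in Theorem~\ref{thm:data}(b), constants and dictatorships are therefore universally fair. Conversely, let $\kappa$ be universally fair with two classes. Say that $i$ is \emph{sensitive} at $z$ if $\kappa(z^i)\neq\kappa(z)$.

\emph{Step 1: at each $z$, fewer than $n^{2/3}$ sensitive features $i$ satisfy $g(z^i)\ne g(z)$.}
Otherwise, (i) gives two such features $i,j$ with $g(z^{ij})=g(z)$. The set $\{z^i,z^j\}$ is then closed and lies in one class. By Proposition~\ref{prop:hull}, $z$ lies in this class too, a contradiction.

\emph{Step 2: at each $z$, fewer than $n^{3/4}$ sensitive features $i$ satisfy $g(z^i)=g(z)$.}
Suppose that the set $S$ of these features has size at least $n^{3/4}$, and let $b=1-g(z)$. For $i\in S$, Step 1 at $z^i$ shows that fewer than $n^{2/3}$ features $j$ satisfy both $g(z^{ij})=b$ and $\kappa(z^{ij})=\kappa(z)$. The fraction of quadruples in which $(i,j)$ or $(k,l)$ is such a pair is $O(n^{-1/12})$. Hence one of the quadruples given by (i) satisfies $\kappa(z^{ij})=\kappa(z^{kl})\neq\kappa(z)$. The set $\{z^{ij},z^{kl}\}$ is closed and its common term covers $z$. This again contradicts Proposition~\ref{prop:hull}.

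\emph{Step 3: each point has at most one sensitive feature.}
Otherwise, there are $z,i,j$ with $\kappa(z)=\kappa(z^{ij})\ne\kappa(z^i)$. By Steps 1 and 2, every point has at most $2n^{3/4}$ sensitive features. So flipping a random pair $\{k,l\}$ disjoint from $\{i,j\}$ preserves the classes of all three points with probability $1-O(n^{-1/4})$. Thus one of the points $w$ given by (ii) satisfies $\kappa(w)=\kappa(w^{ij})\neq\kappa(w^i)$. Since $\{w,w^{ij}\}$ is closed, this contradicts Proposition~\ref{prop:hull}.

As $\kappa$ is not constant, some $i$ is sensitive at some $z$. By Step 3, no $j\ne i$ is sensitive at $z$ or at $z^i$, and so $i$ is sensitive at $z^j$. It follows that $i$ is the unique sensitive feature at every point. Hence $\kappa$ is a dictatorship.
\end{proof}

With $\delta=1/2$, the theorem applies to almost all boolean functions $g$.

\section{How Irrelevant Features Alter Existential Fairness}\label{sec:pad}

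Existential fairness implies constrained FTU, and the converse is false \cite{CB26}. We now show that the designer of a classifier can close this gap almost for free, given access to unconstrained features such as the bits of a reference number. In this section, the constraints and the set of protected features are arbitrary.

\begin{theorem}\label{thm:pad}
Let $\kappa:X\to{\mathcal K}$ satisfy constrained FTU, let $D$ be the number of unprotected literals, and let $k\ge1$. Add $kD$ unprotected boolean features which occur in no constraint. There is an existentially fair classifier $\kappa'$ on $X\times\{0,1\}^{kD}$ such that, for every $x\in X$ and uniformly random $z$,
\[
\kappa'(x,0)=\kappa(x)\qquad\text{and}\qquad\Pr_z[\kappa'(x,z)\neq\kappa(x)]=2^{-k}.
\]
It can be evaluated with one call to $\kappa$ and $O(kD)$ further operations.
\end{theorem}

\begin{proof}
Denote the new features by $z_{r,\ell}$, where $1\le r\le k$ and $\ell$ is a literal on $\N$. Here $\N$ still denotes the original unprotected features. Choose a map $\nu:{\mathcal K}\to{\mathcal K}$ without fixed points, and define
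\[
\pi_r(x,z)=\bigoplus_{\ell\in x_\N}z_{r,\ell},\qquad
\kappa'(x,z)=\begin{cases}\nu(\kappa(x))&\text{if }\pi_r(x,z)=1\text{ for all }r,\\ \kappa(x)&\text{otherwise.}\end{cases}
\]
For fixed $x$, the $k$ parities are independent and uniform. Only existential fairness remains to be proved.

Fix $(x,z)$. Let $E$ consist of $x_\N$ and the values of all $z_{r,\ell}$ with $\ell\in x_\N$. By constrained FTU, $E$ is a weak AXp. Let $E'$ be a PI-explanation whose coverage contains that of $E$, and let $Z$ be its set of literals on new features. Since these features are unconstrained, $Z\subseteq E$.

Suppose that $E'$ covers some $(y,z')$ with $y_\N\ne x_\N$, and choose $\ell\in y_\N\setminus x_\N$. The features $z_{1,\ell},\dots,z_{k,\ell}$ do not occur in $E'$. By varying them, we can give the parities of $y$ any values. Thus $\kappa'$ takes both values $\kappa(y)$ and $\nu(\kappa(y))$ on the coverage of $E'$, a contradiction.

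Hence $E'$ covers only instances with $y_\N=x_\N$. Its coverage contains that of $E$, so it covers every such instance which contains $Z$. Therefore $x_\N\cup Z$ has the same coverage as $E'$, and this coverage is maximal. By Proposition~\ref{prop:extend}, a subset of $x_\N\cup Z$ is a PI-explanation, and it is fair.
\end{proof}

\begin{example}
Let $p\equiv x_1\oplus x_2$ be the only constraint, and let $\kappa=p$. This classifier is used in \cite{CB26} to show that existential fairness detects discrimination missed by constrained FTU. With 80 irrelevant bits, there is an existentially fair classifier which gives each person the outcome $p$ with probability greater than $1-10^{-6}$, and with certainty if the bits are zero.
\end{example}

Irrelevant features do not help in the same way with universal fairness. If $T$ is closed in $X$, then so is $T\times\{z\}$ in the enlarged space. Hence, if $\kappa'$ is universally fair, each restriction $\kappa'(\cdot,z)$ satisfies the conclusion of Proposition~\ref{prop:hull}. The necessary conditions in Theorems~\ref{thm:data}(b) and~\ref{thm:proxy} therefore apply to each restriction.

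\section{Computational Complexity of Fitting a Fair Classifier}\label{sec:nexp}

Example~\ref{ex:maj} shows that structured constraints can admit many universally fair classifiers. We now ask whether one can be found which agrees with given labelled instances. For constrained FTU, it suffices to check that no two of these instances have the same unprotected part and different labels.

Proposition~\ref{prop:hull} suggests a connection with separation by half-spaces in a closure system, which is NP-complete when the ground set is listed explicitly \cite{SHW20}. Here the ground set is described by constraints, and we have no direct control over the closure operator.

\begin{theorem}\label{thm:nexp}
Given constraints in CNF over boolean features and a set of labelled feasible instances, it is NEXP-complete to decide whether some universally fair classifier $\kappa:\FC\to\{0,1\}$ agrees with the labels. This holds even with one protected feature, clauses of bounded length and 18 labelled instances.
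\end{theorem}

\begin{proof}
For membership, guess the table of $\kappa$ and enumerate all instances and explanations.

For hardness, we use oracle-3-satisfiability, which is NEXP-complete \cite{BFL91}. Its input is a boolean formula $B$, and it asks for a function $f:\{0,1\}^s\to\{0,1\}$ such that $B(w,u_1,u_2,u_3,f(u_1),f(u_2),f(u_3))$ holds for all bit strings $w,u_1,u_2,u_3$ of the specified lengths. We can use three functions in place of $f$, since $B$ can require them to agree on equal arguments. We then encode $\neg B$ in 3-CNF, adding the auxiliary variables to $w$. The problem becomes the following. Given a 3-CNF $\Phi(w,u,a)$, where $u=(u_1,u_2,u_3)$ and $a\in\{0,1\}^3$, are there $f_1,f_2,f_3$ such that
\begin{equation}\label{eq:oracle}
\text{no model $(w,u,a)$ of $\Phi$ satisfies $f_j(u_j)=a_j$ for all $j$?}
\end{equation}

\emph{Construction.}
A \emph{vector} is an assignment to the unprotected features, which we describe by its true features. There are four blocks $B_0,\dots,B_3$ of features, corresponding to $w,u_1,u_2,u_3$. Each block has a pair of features for each bit. The \emph{code} of a string makes one feature of each pair true, according to the value of the bit.

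Each vector has one of the types $v_j$, $o_c$, $t_{a,c}$, $y_a$, where $j\in\{1,2,3\}$, $c\in\{0,1\}$ and $a\in\{0,1\}^3$. Define the sets of types
\[
R_{a,c}=\{o_c,t_{a,c}\}\cup\{v_j:a_j=c\}.
\]
The values of the remaining unprotected features depend only on the type. Each type other than the $y_a$ has a \emph{marker}, which is true only for this type. For each $a$ and each $(r,r')\in R_{a,0}\times R_{a,1}$ there is a \emph{link}, which is true exactly for the types $y_a$, $r$ and $r'$. The feasible vectors, with their true block features, are:
\begin{itemize}
\item $v_j(u')$ for each $u'\in\{0,1\}^s$, with the code of $u'$ in $B_j$;
\item $o_c$, with no true block feature;
\item $t_{a,c}$, with all of $B_0$ and all of each $B_j$ such that $a_j\ne c$;
\item $y_a(w,u)$ for each model $(w,u,a)$ of $\Phi$, with the codes of $w,u_1,u_2,u_3$.
\end{itemize}
Let $W$ be the set of vectors of the first three kinds. They are feasible with both values of $p$, whereas the vectors $y_a(w,u)$ are feasible only with $p=0$. There are boundedly many markers and links, and they determine the type. For each type, feasibility is a 3-CNF condition. So the constraints can be written in polynomial time as clauses of bounded length. The 18 labelled instances are $o_c$ and $t_{a,c}$, with $p=1$ and label $c$.

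For $y=y_a(w,u)$ and $c\in\{0,1\}$, put
\[
T_c(y)=\{o_c,t_{a,c}\}\cup\{v_j(u_j):a_j=c\}.
\]

\emph{From a fair classifier to a solution.}
No feature is true in both $o_c$ and $t_{a,c}$. So a vector contains $\tau(T_c(y))$ iff each of its true features is true in some member of $T_c(y)$. This holds for $y$. In $W$ it holds only for the members of $T_c(y)$: the markers force the type to be in $R_{a,c}$, and for type $v_j$ the block $B_j$ forces the argument to be $u_j$. Hence $T_c(y)$, with $p=1$, is closed.

Given a universally fair $\kappa$ agreeing with the labels, let $f_j(u')$ be its value on $v_j(u')$ with $p=1$. Suppose that a model $(w,u,a)$ violates (\ref{eq:oracle}), and let $y=y_a(w,u)$. For each $c$, the classifier takes the value $c$ throughout $T_c(y)$. Proposition~\ref{prop:hull} gives both $\kappa(y)=0$ and $\kappa(y)=1$, a contradiction.

\emph{From a solution to a fair classifier.}
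Given $f_1,f_2,f_3$ satisfying (\ref{eq:oracle}), define $\kappa$ independently of $p$. Let $\kappa(o_c)=\kappa(t_{a,c})=c$ and $\kappa(v_j(u'))=f_j(u')$. For $y\notin W$, let $\kappa(y)=1$ iff $\kappa=1$ throughout $T_1(y)$. By (\ref{eq:oracle}), for both values of $c$,
\begin{equation}\label{eq:trigger}
\kappa=c\text{ throughout }T_c(y)\quad\Longrightarrow\quad\kappa(y)=c .
\end{equation}
Every feasible vector is feasible with $p=0$. So if $J\cup\{(p,0)\}$ is a weak AXp, then so is $J$, and no AXp contains $(p,0)$.

Now let $J\cup\{(p,1)\}$ be a weak AXp of a decision with value $c$. Let $T$ be the set of vectors in $W$ which contain $J$, so that $\kappa=c$ on $T$. We show that $\tau(T)$ is a weak AXp. It covers $T$ with both values of $p$, so it will follow that $J\cup\{(p,1)\}$ is not a PI-explanation.

Since $J\subseteq\tau(T)$, the vectors of $W$ containing $\tau(T)$ are those of $T$. Suppose that $y=y_a(w,u)$ contains $\tau(T)$. Then each true feature of $y$ is true in some member of $T$. If $T$ lacked both a type $r\in R_{a,0}$ and a type $r'\in R_{a,1}$, the corresponding link would contradict this. So $T$ contains all the types of some $R_{a,c'}$, and $c'=c$ because $o_{c'}\in T$.

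For each $j$ with $a_j=c$, the set $T$ thus contains some $v_j(u')$. The vector $v_j(u_j)$ agrees with $y$ on $B_j$ and with $v_j(u')$ elsewhere. So it contains $J$ and belongs to $T$. Hence $T_c(y)\subseteq T$, and $\kappa(y)=c$ by (\ref{eq:trigger}). This shows that $\tau(T)$ is a weak AXp, and so $\kappa$ is universally fair.
\end{proof}

\begin{corollary}
This problem has no polynomial-time many-one reduction to SAT. It has none to QBF unless $\mathrm{NEXP}=\mathrm{PSPACE}$. Unless $\mathrm{NEXP}=\Sigma_4^{\mathrm P}$, there is no polynomial bound on the circuit size of the smallest solution of a solvable instance.
\end{corollary}

\begin{proof}
The first claim holds because $\mathrm{NP}\ne\mathrm{NEXP}$, by the nondeterministic time hierarchy theorem. The second holds because QBF is in PSPACE. For the third, such a bound would allow us to guess a circuit and apply the $\Pi_3^{\mathrm P}$ test for universal fairness \cite{CB26}.
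\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:data} can be read as a statement about rule extraction. Suppose that ${\mathcal C}$ forbids every combination of at most $w$ literals which occurs in no row of a $\delta$-noisy dataset. If $w\le j_0$, then ${\mathcal C}$ is empty by (\ref{eq:even}), and both notions of fairness reduce to FTU \cite[Theorem 1]{CB26}.

If instead $w\ge\lceil(8/\delta)\ln m\rceil+1$, then whp $\FC$ is exactly the set of rows, and Theorem~\ref{thm:data} applies. Indeed, by the Chernoff bound, any two rows differ on at least $\delta n/2$ unprotected features. An instance $y$ outside the dataset therefore differs on at least $\delta n/4$ of them from all rows except at most one. With positive probability, $\lceil(8/\delta)\ln m\rceil$ random features distinguish $y$ from all these rows, and one more feature deals with the remaining row. So ${\mathcal C}$ forbids $y$. Thus, in this model, the only rule lengths for which the two notions could be informative lie between two constant multiples of $\log m$. We have not analysed this window.

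The necessary conditions for universal fairness use only Proposition~\ref{prop:hull}, whose proof remains valid when further protected features are present. They also apply to the stronger requirement that no AXp contains a protected feature.

Theorems~\ref{thm:data} and~\ref{thm:proxy} are asymptotic in the number of features, and we have made no attempt to obtain realistic constants. Nor do they concern small sets of constraints written by an expert, such as those arising from one-hot encodings or from legislation, for which the examples in \cite{CB26} show that the definitions give useful verdicts. The degeneracy arises when accidental regularities are treated as logical laws. It would be interesting to know whether Theorem~\ref{thm:data} extends to $m\le e^{\lambda n}$, and whether weighting explanations by the size of their coverage gives a notion of fairness which is stable under noise.

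\section{Conclusion}\label{sec:conc}

We have determined the universally fair classifiers with a bounded number of classes on a noisy dataset, and those with two classes under a noisy proxy. With two classes, only constants and dictatorships remain in either setting. Existential fairness fails in the opposite direction: on noisy data it is satisfied by one token member of each group in each class, and under any constraints it can be obtained from FTU by means of irrelevant features. For general constraints, fitting a universally fair classifier is NEXP-complete. Hence neither notion can be carried over unchanged to constraints learnt from noisy data. A definition suited to that setting will have to take into account how much of the population an explanation describes, or how well the constraints are supported.

\end{document}
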